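# Heterogeneous Coded Distributed Computing: The Exact Load for Two Homogeneous Classes and the Second-Order Load for Any Fixed Number

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coded distributed computing (CDC) on a network made of several homogeneous classes of nodes, with uncoded file storage and independent intermediate values. For two classes of arbitrary sizes and storage capacities, and any assignment of reduce functions that is uniform within each class, we determine the minimum communication load over all file placements and all Shuffle phases. It is the value of an explicit linear program whose size is proportional to the product of the class sizes. We also determine the load of every placement that is symmetric within the two classes. For any fixed number of classes, with fixed storage fractions in $(0,1)$ and proportionally growing sizes, we optimize over all function assignments as well. There we determine the reciprocal of the minimum load up to a vanishing additive error.

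## I. Introduction

In MapReduce, $K$ nodes compute intermediate values from the files they store, exchange these values in a Shuffle phase, and then evaluate their reduce functions. Li *et al.* [1] showed that mapping each file at $r$ nodes reduces the Shuffle traffic by a factor of $r$ through coding. They also proved that this is optimal when all nodes are alike.

For unequal nodes, the file placement, the function assignment and the Shuffle phase must be designed together. Woolsey, Chen and Ji [2], [3] considered several collaborating homogeneous networks, which we call *classes*, and assigned more functions to nodes with more storage. Their Shuffle phase is within a factor of 4 of the best one for their own placement and assignment. They asked for other schemes and for a lower bound that depends on the storage capacities alone.

Exact answers have been limited to special cases. The authors of [4] solved three nodes with equal function assignments. The designs in [5] allow arbitrary storage and are within a constant factor of an equivalent homogeneous system. The work [6] gives an achievable load as a linear program, and [7] gives sufficient conditions for a fixed placement to meet the lower bound of [1]. The closest work is [8], on the related problem of device-to-device caching. It optimizes XOR multicasts by linear programming. It gives exact results for three users, for nearly equal caches, and for total storage at most $2$ or at least $K-1$ libraries.

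*Contributions:* For two classes, with functions divided equally within each class, we find the exact minimum load for all class sizes, storage capacities and class shares (Theorem 4). For a fixed number of proportionally growing classes with fixed storage fractions, we find the first two terms of the optimum over all three design choices (Theorem 5). In particular, suppose node $k$ stores a fraction $\mu_k\le 1/2$ of the files, as in [2]. Then in this limit

$$
\frac1{L_{\rm opt}}=\sum_k\frac{\mu_k}{1-\mu_k}+\frac{\sum_k\mu_k}{\sum_k\mu_k(1-\mu_k)}-\frac1{1-\min_k\mu_k}+o(1). \tag{1}
$$

Our scheme borrows from [8] the idea of serving a request in a smaller multicast group than its side information permits. It adds a second coding layer in the spirit of communication for omniscience [9] and cooperative multi-sender index coding [10]. Our converse uses the submodularity behind the polymatroid bound for index coding [11].

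*Notation Convention:* Vectors are ordered coordinatewise, and $\mathbf e_p$ is a unit vector. A *down-set* contains every vector below any of its members. For a function $y$ and a set $D$, we write $y(D)=\sum_{s\in D}y(s)$.

## II. Network Model and Problem Formulation

We use the model of [1], [2]. There are $N$ files and $Q$ functions. The intermediate values (IVs) $v_{i,j}$, one for each function $i$ and file $j$, are independent uniform strings of $T$ bits.

The nodes form nonempty classes $\mathcal C_1,\dots,\mathcal C_P$ of sizes $K_1,\dots,K_P$. A node of $\mathcal C_p$ stores at most $\mu_pN$ files, where $\mu_p\in[0,1]$ is rational, and it computes all IVs of those files. Every file is stored somewhere, so $r=\sum_pK_p\mu_p\ge1$. Every function is assigned to one node, which must recover all $N$ of its IVs without error. The fraction of functions assigned to a node is its *share*.

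A Shuffle phase is a sequence of broadcasts with predetermined senders and lengths. A broadcast may depend on the sender's IVs and on earlier broadcasts, although our schemes use only the former. The communication load $L$ is the total number of broadcast bits divided by $QNT$. Optimal loads are infima in which $N$, $Q$ and $T$ may be large. We write $L_{\rm opt}$ for the infimum over all placements, assignments and Shuffle phases.

The *type* of a node set is the vector of its intersection sizes with the classes. The type of a file is the type of the set $\mathcal T$ of nodes storing it. Let $\pi(t)$ be the fraction of files of type $t$.

A *request* is an IV that a node $k$ needs and cannot compute. Its *receiver* is $k$, its *group* is $\mathcal T\cup\{k\}$, and its type is that of its group. Let $R_p(s)$ be the number of requests of type $s$ with receiver in $\mathcal C_p$, divided by $QN$. If every node of $\mathcal C_p$ has share $\omega_p$, then

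$$
R_p(t+\mathbf e_p)=\omega_p(K_p-t_p)\,\pi(t). \tag{2}
$$

A design is *symmetric* if shares are equal within each class and the number of files stored exactly at $\mathcal T$ depends only on the type of $\mathcal T$.

## III. An Example

Let $K_1=K_2=3$, and assign one function to each node. For each $k\in\mathcal C_1$ and $l\in\mathcal C_2$, store one file at all nodes except $k$ and $l$. Then $N=9$, $Q=6$ and $r=4$, and there are 18 requests.

A sum of requested pieces that each receiver decodes directly can serve at most three nodes. Indeed, if it serves both classes, then one node of each class lacks a summand meant for another node, so it can neither send nor receive. Such multicasts therefore need $L\ge1/9$.

Instead, cut each request into 11 pieces. For $l\in\mathcal C_2$, the three nodes of $\mathcal C_1$ request 33 pieces from the files that $l$ lacks. Form 12 *packets* from them: nine sums of one piece for each of the three nodes, and three sums that each omit a different node. Do the same with the classes exchanged. There are now 72 packets, and each node can compute 27 of them.

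Choose a suitable 18-dimensional subspace of the 72-dimensional packet space. Each node broadcasts the $27-18=9$ independent combinations of its packets that vanish on this subspace. The 54 broadcasts determine the packet vector modulo the subspace, and each node removes the remaining ambiguity using its own 27 packets. Section V justifies this once the pieces are subdivided further.

The load is $54/(11\cdot54)=1/11$, and Section VII shows that this is optimal for the placement. The lower bounds of [1, Lemma 1] and [2, Theorem 3] give only $1/12$ and $2/27$.

## IV. General Achievable Scheme

Consider a symmetric design with $P=2$. Let $G=\{0,\dots,K_1\}\times\{0,\dots,K_2\}$ and $|s|=s_1+s_2$. Define

$$
a_0(s)=\mathbb 1\{s_1s_2>0\},\qquad a_p(s)=\max\{s_p-1,0\}\quad(p=1,2).
$$

These three numbers sum to $|s|-1$ when $s\ne0$.

A *schedule* consists of packets, checks and tokens, each having a type $s$ with $|s|\ge2$. For $c\in\{0,1,2\}$, a packet has $a_c(s)$ *slots* of kind $c$, and a check has $a_c(s)$ *claims* of kind $c$. A token stands for a piece of a request and also has a class. Each check will save one transmission.

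Every token and every claim must occupy its own slot. One of type $s'$ may use a packet of type $s$ only if $s\le s'$, subject to these rules:

1. A token of class $p$ may occupy a slot of kind $p$ or $0$.
2. A claim of kind $c$ may occupy a slot of kind $c$.
3. A claim of kind $p\in\{1,2\}$ may also occupy a slot of kind $0$, provided $s_p<s'_p$.

The *schedule program* is the fractional version of this problem, with token amounts $R_p(s)$. Its variables are the packet amounts $y^+(s)\ge0$, the check amounts $y^-(s)\ge0$, and the assignment to slots. It minimizes $\sum_s(y^+(s)-y^-(s))$.

Take a rational optimal solution and multiply it by an integer $J$ to obtain a schedule. Give each check $d$ a node set $\mathcal S_d$ of its type, and each packet $g$ a node set $\mathcal S_g$ of its type. Give the tokens in $g$ distinct receivers in $\mathcal S_g$ of the correct classes, and groups of the correct types that contain $\mathcal S_g$. The other nodes of $\mathcal S_g$ form the set $\mathcal H_g$ of *holders*. It is nonempty because $g$ has only $|\mathcal S_g|-1$ slots.

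Finally, take the image of this whole system under every element of the group $\Gamma$ of class-preserving node permutations. All receiver–group pairs of a given class and type now occur equally often. We can therefore cut the requests into pieces of $QNT/(J|\Gamma|)$ bits, one per token. We encode each piece as a string of vectors in $\mathbb F^\ell$, where $\mathbb F$ is a prime field, and treat each position separately. The rounding overhead vanishes as $T\to\infty$.

Let $B=(B_{gd})$ be a matrix of $\ell\times\ell$ blocks, with $B_{gd}=0$ unless $\mathcal S_g\subseteq\mathcal S_d$. We choose $\ell$, $\mathbb F$ and $B$ in the next section.

- **Map Phase:** Each node computes its IVs. The value $x_g$ of packet $g$ is the sum of its tokens, and every holder can compute it.
- **Shuffle Phase:** Let $Y_k$ be the space of linear forms that involve only packets held by $k$ and vanish on $\operatorname{im}B$. Select a basis of $\sum_kY_k$ from $\bigcup_kY_k$. Each selected form is evaluated at $x$ and broadcast by a node that owns it.
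- **Reduce Phase:** Node $k$ recovers $x_g$ whenever $k\in\mathcal S_g$. It subtracts the tokens of the other receivers, all of which it knows, and evaluates its functions.

## V. Achievable Communication Load

Let $G_0=\{s\in G:s_1,s_2\ge1\}$ and $G_p=\{s\in G:s_p\ge1,\ |s|\ge2\}$. A *price system* is a triple of nonnegative, nonincreasing functions $\lambda_c:G_c\to\mathbb R$ such that

$$
\lambda_1,\lambda_2\le\lambda_0\ \text{ on }G_0,\qquad \sum_{c=0}^2a_c(s)\lambda_c(s)=1\ \text{ for }|s|\ge2. \tag{3}
$$

Throughout, terms with a zero coefficient are omitted. One price system is $\lambda_c(s)=1/(|s|-1)$. Define

$$
\Lambda(R)=\max_\lambda\ \sum_{p=1}^2\sum_{s\in G_p}R_p(s)\lambda_p(s).
$$

**Theorem 1.** *For every symmetric design with two classes, load $\Lambda(R)$ is achievable as $T\to\infty$.*

*Proof.* **Step 1: the schedule program has value at most $\Lambda(R)$.** The program is feasible, since each token can use a packet of its own type.

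Its dual assigns prices $\theta_c(s)\ge0$ to slots, $\eta_c(s)$ to claims and $\rho_p(s)$ to tokens, and maximizes $\sum R_p\rho_p$. The constraints are $\sum_ca_c\theta_c\le1\le\sum_ca_c\eta_c$, and no token or claim may cost more than a slot it can occupy. The dual is feasible with all prices equal to $1/(|s|-1)$.

Take an optimal dual solution. Rule 2 gives $\eta_c\le\theta_c$, so $\eta_c=\theta_c$ and $\sum_ca_c\theta_c=1$. It then shows that $\theta_c$ is nonincreasing where $a_c>0$. Rule 3 gives $\theta_p(s+\mathbf e_p)\le\theta_0(s)$ for $s\in G_0$. Set $\theta_p(s)=\infty$ when $s_p=1$, and define on $G_0$

$$
\bar\theta_p=\frac{\theta_0+a_p\theta_p}{s_p},\qquad
\lambda_0=\max\Big\{\theta_0,\bar\theta_1,\bar\theta_2,\frac1{|s|-1}\Big\},\qquad
\lambda_p=\min\{\theta_p,\lambda_0\}.
$$

On $G_p\setminus G_0$, put $\lambda_p=\theta_p$.

The function $z+\sum_pa_p\min\{\theta_p,z\}$ is the minimum of four increasing affine functions of $z$. They equal 1 at the four numbers that define $\lambda_0$. Hence (3) holds.

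The function $\bar\theta_1$ is clearly nonincreasing in $s_2$. For $s'=s+\mathbf e_1$, we have $\theta_1(s')\le\min\{\theta_0(s),\theta_1(s)\}\le\bar\theta_1(s)$. Therefore

$$
(s_1+1)\bar\theta_1(s')=\theta_0(s')+(s_1-1)\theta_1(s')+\theta_1(s')\le(s_1+1)\bar\theta_1(s).
$$

The same argument applies to $\bar\theta_2$, so every $\lambda_c$ is nonincreasing. Finally, rule 1 gives $\rho_p\le\lambda_p$. The dual value is thus at most $\Lambda(R)$.

**Step 2: the choice of $B$.** We find $B$ with the following property.

> **(G)** Let $f_d:\mathcal S_d\to\mathbb F^\ell$ be functions, one per check. If $k\mapsto\sum_{d:\,\mathcal S_d\supseteq\mathcal S_g}B_{gd}f_d(k)$ is constant on $\mathcal H_g$ for every packet $g$, then every $f_d$ is constant.

We use a known characterization of non-commutative rank [12, Theorem 1.4]. Suppose linear maps $A_i:\mathbb C^b\to\mathbb C^a$ satisfy $\dim\sum_iA_iU\ge\dim U$ for every subspace $U$. Then $\sum_iA_i\otimes B_i$ is injective for some $\ell$ and some $\ell\times\ell$ matrices $B_i$. The cited statement has $a=b$. For $a>b$, add $a-b$ domain coordinates and a basis of the maps that vanish on $\mathbb C^b$.

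Let $F(\mathcal S)$ be the space of complex functions on $\mathcal S$ modulo constants. For $\mathcal S_g\subseteq\mathcal S_d$, let $A_{gd}$ be the restriction map $F(\mathcal S_d)\to F(\mathcal H_g)$, viewed as a map $\bigoplus_dF(\mathcal S_d)\to\bigoplus_gF(\mathcal H_g)$. Over $\mathbb C$, property (G) says that $\sum A_{gd}\otimes B_{gd}$ is injective. So we must show that

$$
\delta(U)=\dim U-\dim\sum_{g,d}A_{gd}U
$$

is never positive.

The function $\delta$ is supermodular, so the sum of two maximizers is a maximizer. Let $U$ be the unique largest one. Its image is a direct sum $\bigoplus_gW_g$. By maximality, $U=\bigoplus_dU_d$, where

$$
U_d=\{f:A_{gd}f\in W_g\text{ whenever }\mathcal S_g\subseteq\mathcal S_d\}.
$$

Thus $U_d$ depends only on $\mathcal S_d$. By uniqueness, $U$ is invariant under $\Gamma$.

For a set $\mathcal S$ of type $s$, write $F(\mathcal S)=F_0(\mathcal S)\oplus F_1(\mathcal S)\oplus F_2(\mathcal S)$. Here $F_0$ consists of the functions constant on each class, and $F_p$ of the zero-sum functions supported on $\mathcal S\cap\mathcal C_p$. Then $\dim F_c=a_c(s)$.

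The nonzero summands are pairwise non-isomorphic irreducible representations of the stabilizer of $\mathcal S$ in $\Gamma$. Hence $U_d$ is the sum of some of them, and the choice depends only on the type of $d$. Call a claim of kind $c$ of check $d$ *active* if $F_c(\mathcal S_d)\subseteq U_d$. Then $\dim U$ is the number of active claims.

It remains to show that $\dim W_g$ is at least the number of slots of $g$ occupied by active claims. Suppose such a claim has kind $c$ and type $s'$. Every set of type $s'$ carries a check, so $W_g$ contains the restriction of $F_c(\mathcal S')$ for some $\mathcal S'\supseteq\mathcal S_g$ of type $s'$. Let $n_c$ be the number of slots of kind $c$ in $g$ that hold no token. There are two cases.

*No token occupies a slot of kind 0.* Then $\dim F_c(\mathcal H_g)=n_c$ for all $c$, and the restriction of $F_c(\mathcal S')$ contains $F_c(\mathcal H_g)$. If a claim uses rule 3, then $\mathcal S'\cap\mathcal C_p$ has a node outside $\mathcal H_g$. The restriction of $F_p(\mathcal S')$ then contains the indicator of $\mathcal H_g\cap\mathcal C_p$, which spans $F_0(\mathcal H_g)$. So $F_c(\mathcal H_g)\subseteq W_g$ whenever a slot of kind $c$ holds an active claim, as required.

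*The slot of kind 0 holds a token, say of class 1.* Then $\mathcal H_g$ has type $(n_1,n_2+1)$ and omits a node of $\mathcal S_g\cap\mathcal C_1$. The restriction of $F_1(\mathcal S')$ contains all functions supported on $\mathcal H_g\cap\mathcal C_1$. The restriction of $F_2(\mathcal S')$ contains $F_2(\mathcal H_g)$. Modulo constants, these two spaces are independent and have dimensions $n_1$ and $n_2$, as required.

Thus $\delta\le0$, and (G) holds over $\mathbb C$ for some $B$. Some maximal minor of $\sum A_{gd}\otimes B_{gd}$ is then a nonzero integer polynomial in the entries of $B$. Choose integer entries at which it is nonzero, and reduce modulo a prime that does not divide its value. This gives (G) over $\mathbb F$.

**Step 3: decoding and load.** Suppose $Bz$ vanishes on all packets held by $k$. Apply (G) to the functions that equal $z_d$ at $k$ and zero elsewhere. Since $|\mathcal S_d|\ge2$, we get

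$$
z_d=0\quad\text{for every }d\text{ with }k\in\mathcal S_d. \tag{4}
$$

In particular, $B$ is injective.

Next, suppose every $Y_k$ annihilates a vector $x$. For each $k$, there is then a $z^k$ such that $x$ and $Bz^k$ agree on the packets held by $k$. By (G) with $f_d(k)=z_d^k$, the vector $z^k_d$ is the same for all $k\in\mathcal S_d$. Every packet has a holder, so $x\in\operatorname{im}B$. Hence $\sum_kY_k$ is the whole annihilator of $\operatorname{im}B$.

The broadcasts therefore determine $x$ modulo $\operatorname{im}B$. Two candidates that are consistent with the packets held by $k$ differ by some $Bz$ satisfying (4). They agree on every packet $g$ with $k\in\mathcal S_g$, so node $k$ decodes.

The number of broadcast symbols is $\ell$ times the number of packets minus $\ell$ times the number of checks. The load is therefore $\sum_s(y^+(s)-y^-(s))\le\Lambda(R)$. ∎

We now allow any fixed $P$. Fix $\mu_p\in(0,1)$ and positive integers $\nu_p$, and let $K_p=\nu_pn$ with $n\to\infty$. Put

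$$
b_p=\frac1{1-\mu_p},\qquad V_p=\nu_p\mu_p(1-\mu_p),\qquad \Omega=\sum_p\frac{K_p\mu_p}{1-\mu_p}.
$$

Let $\kappa$ be the supremum of $\sum_pb_p\Delta_p$ over $\Delta\in\mathbb R^P$ and symmetric positive semidefinite matrices $M$ that satisfy

$$
\Delta_p+M_{pq}/V_q\le\mathbb 1\{p=q\}\quad\text{for all }p,q. \tag{5}
$$

The constant $\kappa$ is finite because $\Delta_p\le1$, and it does not depend on $n$.

**Theorem 2.** *In this regime, $1/L_{\rm opt}\ge\Omega+\kappa-\min_pb_p-o(1)$.*

*Proof.* Fix a feasible pair $(\Delta,M)$ and $\epsilon>0$. At a cost of $O(\epsilon)$ in the objective, assume that $M$ is positive definite and that (5) holds with slack $\epsilon$.

Let $\zeta$ have law $\mathcal N(0,nM)$ conditioned on $\|\zeta\|_\infty\le n^{0.55}$. The excluded event has probability smaller than any power of $1/n$. Put $z_p=K_p\mu_p-\epsilon$. Let $t$ and $s$ be $z+\zeta$ and $z+\Delta+\zeta$, rounded to the nearest integer vectors. The variances diverge, so the mean rounding errors are $o(1)$.

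Use the symmetric placement whose type distribution is the law of $t$. It meets the storage constraints strictly for large $n$. Let $p_0$ minimize $b_p$, and set

$$
\tilde s_q=s_q-\mathbb 1\{q=p_0\},\qquad u_q=\frac{\mathbb E\tilde s_q}{\mathbb E(K_q-t_q)},\qquad C=\sum_qK_qu_q,\qquad\omega_q=\frac{u_q}C.
$$

Then $C=\Omega+\sum_qb_q\Delta_q-b_{p_0}+O(\epsilon)+o(1)$.

Use no checks, and use packets of total amount $1/C$ with types distributed as $s$. Each packet is sent by one holder in $\mathcal C_{p_0}$ and has room for $\tilde s_q$ tokens of class $q$. The replication over $\Gamma$ in Section IV applies to such packets for any $P$. The total room for class $q$ equals its total request amount.

Let $\alpha$ be the law of $t$ reweighted by $K_q-t_q$, and let $\alpha'$ be the law of $s-\mathbf e_q$ reweighted by $\tilde s_q$. A class-$q$ request on a file of type $t$ fits a packet of type $s$ when $s-\mathbf e_q\le t$. By the max-flow min-cut theorem, the fraction of these requests left unassigned is $\max_D(\alpha(D)-\alpha'(D))$ over down-sets $D\subseteq\mathbb Z^P$.

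On the range of $\zeta$, the two normalized weights are

$$
\exp\Big(-\frac{\zeta_q}{K_q(1-\mu_q)}\Big)\quad\text{and}\quad\exp\Big(\frac{\zeta_q}{K_q\mu_q}\Big),
$$

up to factors $1+O(n^{-0.9})$. An exponential weight shifts a Gaussian. So $\alpha$ and $\alpha'$ are approximated by rounding Gaussian laws $\gamma$ and $\gamma'$ with covariance $nM$ and means

$$
z-\frac{M\mathbf e_q}{\nu_q(1-\mu_q)}\quad\text{and}\quad z+\Delta-\mathbf e_q+\frac{M\mathbf e_q}{\nu_q\mu_q}.
$$

Precisely, let $A$ be the preimage of $D$ under rounding, and let $\chi(a)=\min\{a,1-a\}$. Applying the density estimate to $A$ and to its complement gives

$$
|\alpha(D)-\gamma(A)|\le O(n^{-0.9})\chi(\gamma(A))+O(n^{-3}),
$$

and likewise for $\alpha'$ and $\gamma'$.

By the slack in (5), the second mean is at least $\epsilon$ below the first in every coordinate. Since $A$ is a down-set, $\gamma'(A)\ge\gamma(A+[-\epsilon,\epsilon]^P)$.

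The Gaussian isoperimetric inequality [13] states that the $\delta$-neighborhood of a set of standard Gaussian measure $a$ has measure at least $\Phi(\Phi^{-1}(a)+\delta)$, where $\Phi$ is the normal distribution function. Hence, for a constant $c>0$ independent of $n$ and $D$,

$$
\gamma'(A)\ge\gamma(A)+c\,n^{-1/2}\chi(\gamma(A)).
$$

This gain dominates the relative errors, so $\alpha(D)-\alpha'(D)\le O(n^{-3})$ uniformly in $D$.

Send the unassigned requests uncoded. The load is $1/C+O(n^{-3})$, whose reciprocal is $C-o(1)$. For each $n$, rational approximation of the amounts changes the load arbitrarily little. Let $\epsilon\to0$ and optimize over $(\Delta,M)$. ∎

## VI. Comparison to State-of-the-Art Achievable Schemes

Let $V=\sum_pV_p$ and $\bar b=\sum_pV_pb_p/V$. We claim that

$$
\kappa=\bar b\quad\text{whenever}\quad\max_pb_p-\min_pb_p\le\bar b. \tag{6}
$$

The choice $\Delta_p=V_p/V$ and $M_{pq}=V_p\mathbb 1\{p=q\}-V_pV_q/V$ is feasible and attains $\bar b$. Conversely, multiply (5) by $V_q(\bar b+b_p-b_q)/V\ge0$ and sum over $p$ and $q$. Since $M$ is symmetric, this gives

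$$
\sum_pb_p\Delta_p+\frac{\bar b}{V}\,\mathbf 1^{\mathsf T}M\mathbf 1\le\bar b,
$$

which proves (6). Its hypothesis holds if all $\mu_p\le1/2$. In that case the expression in Theorem 2 is the right side of (1).

The scheme of [2] has $1/L_{\rm c}=\Omega-\Omega/r$. As an illustration, scale the 24-node network considered there to $8n$ nodes storing $1/2$ of the files and $16n$ nodes storing $1/8$.

| Design | Reciprocal of the load |
|---|---|
| Homogeneous network with the same $K$ and $r$ [1] | $8n$ |
| Scheme of [2] | $72n/7-12/7$ |
| Theorem 2 | $72n/7+16/35+o(1)$ |

Theorem 5 below shows that the last entry is optimal. It also shows that, in this regime, the scheme of [2] is within a factor $1+O(1/r)$ of every competing design.

## VII. Optimality

The first bound requires no symmetry.

**Theorem 3.** *For any partition of the nodes into two classes, any file placement and any function assignment, every Shuffle phase has $L\ge\Lambda(R)$. For symmetric designs, the optimal load equals $\Lambda(R)$.*

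The bound is proved in Appendix A, and equality follows from Theorem 1.

For the example of Section III, take all prices equal to $1/(|s|-1)$ when $|s|\le4$. At $s=(3,2)$, $(2,3)$ and $(3,3)$, take $11(\lambda_0,\lambda_1,\lambda_2)$ equal to $(3,3,2)$, $(3,2,3)$ and $(3,2,2)$, respectively. Since $R_1(3,2)=R_2(2,3)=1/6$, we obtain $L\ge1/11$.

Optimizing the placement gives the exact tradeoff.

**Theorem 4.** *Let $P=2$, and let every node of $\mathcal C_p$ have the rational share $\omega_p\ge0$, where $K_1\omega_1+K_2\omega_2=1$. The optimal load over all file placements and Shuffle phases is*

$$
L^*=\max\ \big(\beta_0-\beta_1K_1\mu_1-\beta_2K_2\mu_2\big).
$$

*The maximum is over price systems $\lambda$ and numbers $\beta_0\in\mathbb R$, $\beta_1,\beta_2\ge0$ such that*

$$
\beta_0\le\sum_{p=1}^2\Big(\beta_pt_p+\omega_p(K_p-t_p)\lambda_p(t+\mathbf e_p)\Big)\quad\text{for all }t\in G\setminus\{0\}.
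$$

This linear program has $O(K_1K_2)$ variables and constraints. Theorem 4 is proved in Appendix B.

The last theorem allows every function assignment, including assignments that are unequal within a class.

**Theorem 5.** *Fix $P$, rational $\mu_p\in(0,1)$ and positive integers $\nu_p$, and let $K_p=\nu_pn$. As $n\to\infty$,*

$$
\frac1{L_{\rm opt}}=\Omega+\kappa-\min_pb_p+o(1).
$$

*If all $\mu_p\le1/2$, this is (1).*

Theorem 5 is proved in Appendix C.

## VIII. Conclusion

We found the exact tradeoff between storage and communication for two classes with equal shares inside each class. We also found the jointly optimal load to second order for any fixed number of proportionally growing classes. The exact load at finite size remains open for three or more classes, and when shares may vary within a class. The second coding layer is necessary for some fixed placements. We do not know whether it is ever necessary once the placement is optimized.

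## Appendix A: Proof of Theorem 3

We first derive two inequalities that hold for any $P$. Let $X=(X_1,X_2,\dots)$ be the broadcasts, and divide all entropies by $QNT$. For a set $\mathcal U$ of requests, let $Z_{\mathcal U}$ be the collection of all IVs outside $\mathcal U$. Define

$$
h(\mathcal U)=H(X\mid Z_{\mathcal U}),\qquad
\sigma_k(\mathcal U)=\sum_{i:\ k\text{ sends }X_i}H(X_i\mid X_1,\dots,X_{i-1},Z_{\mathcal U}).
$$

Each $\sigma_k$ is nonnegative and nondecreasing, $h=\sum_k\sigma_k\le L$, and $h(\emptyset)=0$. The function $h(\mathcal U)=H(X,Z_{\mathcal U})-H(Z_{\mathcal U})$ is submodular because the IVs are independent. Write $\sigma^{(p)}=\sum_{k\in\mathcal C_p}\sigma_k$.

Let $\mathcal U_{-k}$ be the set of requests in $\mathcal U$ whose group omits $k$. Let $R^k(\mathcal U)$ be the normalized amount requested by $k$ in $\mathcal U$. Consider the entropy of $X$ given $Z_{\mathcal U}$ and the local IVs of $k$. By the chain rule, it is at most $h(\mathcal U)-\sigma_k(\mathcal U)$. Since $k$ decodes its requests, it equals $R^k(\mathcal U)+h(\mathcal U_{-k})$. Hence

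$$
R^k(\mathcal U)+\sigma_k(\mathcal U)\le h(\mathcal U)-h(\mathcal U_{-k}). \tag{7}
$$

Sum (7) over $k\in\mathcal C_p$. Among the sets $\mathcal U_{-k}$, repeatedly replace two incomparable sets by their union and intersection. This does not increase the sum of their $h$-values, it preserves how often each request is covered, and it ends in a chain. A request of type $s$ is covered $K_p-s_p$ times, which identifies the chain. Writing $R_p(\mathcal U)=\sum_{k\in\mathcal C_p}R^k(\mathcal U)$, we obtain

$$
R_p(\mathcal U)+\sigma^{(p)}(\mathcal U)\le\sum_{i=0}^{K_p-1}\big[h(\mathcal U)-h(\mathcal U\cap\{s_p\le i\})\big]. \tag{8}
$$

Now let $P=2$, and identify a set of types with the set of requests of those types. Define a possibly negative function $y$ on $G$ by

$$
\sum_{s'\le s}y(s')=h(\{s':s'\le s\})\quad\text{for all }s\in G.
$$

Then $y(s)=0$ for $|s|\le1$, and $y(G)\le L$.

For a down-set $D$, put $D^i=D\cap\{s_1\le i\}$. If column $i$ of $D$ is $\{i\}\times[0,j]$, apply submodularity to $D^{i-1}$ and the rectangle $[0,i]\times[0,j]$. Their union is $D^i$ and their intersection is a rectangle. Therefore

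$$
h(D^i)-h(D^{i-1})\le y(D^i\setminus D^{i-1}). \tag{9}
$$

This also holds for an empty column. Summing over $i$ gives $h(D)\le y(D)$.

Fix a price system and a level $\tau>0$, and let

$$
D_c=(G\setminus G_c)\cup\{s\in G_c:\lambda_c(s)>\tau\}.
$$

These are down-sets. Moreover, $D_p$ contains the axis $\{s_p=0\}$, and $D_1\cup D_2\subseteq D_0$.

For $p=1$ and $\mathcal U=D_1$, the right side of (8) equals

$$
\sum_{i\ge1}(i-1)\big[h(D_1^i)-h(D_1^{i-1})\big]+h(D_1)-y(\{s_1=0\}).
$$

Using (9) and $h=\sigma^{(1)}+\sigma^{(2)}$, we get

$$
R_1(D_1)\le\sum_{s\in D_1}a_1(s)y(s)+\sigma^{(2)}(D_1)-y(\{s_1=0\}).
$$

Add the corresponding inequality for class 2, and use

$$
\sigma^{(2)}(D_1)+\sigma^{(1)}(D_2)\le h(D_0)\le y(D_0).
$$

The contributions of the two axes cancel, leaving

$$
R_1(D_1)+R_2(D_2)\le\sum_{c=0}^2\sum_{s\in D_c}a_c(s)y(s).
$$

The functions $R_p$ and $a_c$ vanish outside $G_p$ and $G_c$, respectively. Integrating over $\tau>0$ and using (3) therefore gives

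$$
\sum_{p,s}R_p(s)\lambda_p(s)\le\sum_sy(s)\sum_ca_c(s)\lambda_c(s)=y(G)\le L.\qquad∎
$$

## Appendix B: Proof of Theorem 4

The type distribution of any admissible placement lies in the polytope $\Pi$ of distributions on $G\setminus\{0\}$ that satisfy $\sum_t\pi(t)t_p\le K_p\mu_p$ for $p=1,2$. Its requests are given by (2), whether or not it is symmetric. By Theorem 3, its load is at least $\min_{\pi\in\Pi}\Lambda(R)$.

This minimum is attained at a rational $\pi$, which is realized by an admissible symmetric placement. Theorem 1 then gives

$$
L^*=\min_{\pi\in\Pi}\max_\lambda\sum_t\pi(t)\sum_p\omega_p(K_p-t_p)\lambda_p(t+\mathbf e_p).
$$

The objective is bilinear and both sets are compact polytopes, so we may exchange the minimum and the maximum. Dualize the inner minimum, with multiplier $\beta_0$ for the normalization and $\beta_1,\beta_2$ for the storage constraints. This gives the stated program. ∎

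## Appendix C: Proof of Theorem 5

By Theorem 2 and (6), only the converse remains. Take any sequence of schemes with $n\to\infty$ and $1/L\ge\Omega-O(1)$. It suffices to prove the upper bound along a subsequence.

By repeating the library and then storing extra files, assume that each node of $\mathcal C_p$ stores exactly $\mu_pN$ files. Divide all shares, request amounts and entropies by $L$. Let $u_k$ be the rescaled share of node $k$. Then $\sum_ku_k=1/L$ and $h\le1$. Let $\mathcal T$ be the storing set of a uniformly random file, and let $t$ be its type.

Order a set $\mathcal A$ of nodes, and suppose $\mathcal U$ contains all their requests on a set $\mathcal F$ of files. Iterating (7) gives the permutation bound of [2], [14]:

$$
h(\mathcal U)\ge\sum_{k\in\mathcal A}u_k\Pr(\text{the file is in }\mathcal F,\text{ and }\mathcal T\text{ omits }k\text{ and its predecessors}). \tag{10}
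$$

Averaging over all orders of $\mathcal A=\mathcal C_q$ yields

$$
h(\mathcal U)\ge\mathbb E[\xi_q;\mathcal F],\qquad\text{where}\quad\xi_q=\frac1{t_q+1}\sum_{k\in\mathcal C_q\setminus\mathcal T}u_k. \tag{11}
$$

**Step 1: shares are nearly equal within each class.** For $\mathcal A\subseteq\mathcal C_p$, consider the matrix on $\mathcal A$ with entries

$$
E_{kj}=\Pr(j\in\mathcal T\mid k\notin\mathcal T)=\mu_p-b_p\operatorname{Cov}(\mathbb 1_{j\in\mathcal T},\mathbb 1_{k\in\mathcal T}).
$$

It is symmetric and nonnegative, so its spectral radius is its largest eigenvalue. This is at most $|\mathcal A|\mu_p$, because covariance matrices are positive semidefinite. For $z>|\mathcal A|\mu_p$, the vector $\rho=(zI-E)^{-1}\mathbf 1$ is therefore positive and satisfies $E\rho\le z\rho$.

Order $\mathcal A$ by independent exponential clocks with rates $\rho_k$. Given $k\notin\mathcal T$, Jensen's inequality shows that $k$ precedes all of $\mathcal T\cap\mathcal A$ with probability at least

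$$
\frac{\rho_k}{\rho_k+(E\rho)_k}\ge\frac1{1+z}.
$$

By (10), $\sum_{k\in\mathcal A}u_k(1-\mu_p)\le1+|\mathcal A|\mu_p$. With $x_p=\mu_pb_p$, this reads $\sum_{k\in\mathcal A}(u_k-x_p)\le b_p$. Since also $\sum_ku_k\ge\Omega-O(1)$, we conclude that

$$
\sum_p\sum_{k\in\mathcal C_p}|u_k-x_p|=O(1).
$$

Thus $\eta_p=\sum_{k\in\mathcal C_p\setminus\mathcal T}(u_k-x_p)$ is uniformly bounded. Pass to a subsequence on which $\mathbb E\eta_p\to\Delta_p$ for all $p$. Then

$$
1/L-\Omega\to\sum_pb_p\Delta_p. \tag{12}
$$

**Step 2: fluctuations of the file type.** Put $\bar t_p=K_p\mu_p$. We have the identities

$$
\xi_p=\frac{x_p(K_p+1)+\eta_p}{t_p+1}-x_p,
$$

$$
\frac1{t_p+1}=\frac1{\bar t_p+1}-\frac{t_p-\bar t_p}{(\bar t_p+1)^2}+\frac{(t_p-\bar t_p)^2}{(\bar t_p+1)^2(t_p+1)}.
$$

By (11), $\mathbb E\xi_p\le1$, so the first identity gives $\mathbb E[1/(t_p+1)]=O(1/n)$. Substituting the second identity then gives $\mathbb E[(t_p-\bar t_p)^2/(t_p+1)]=O(1)$.

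Hence $Z^{(n)}=(t-\bar t)/\sqrt n$ is bounded in $L^2$, and $\bar t_p/(t_p+1)\to1$ in $L^1$. Along a subsequence, $Z^{(n)}$ converges in law to a vector $Z$ with mean zero and finite covariance matrix $M$.

Note that $x_p(K_p+1)/(\bar t_p+1)^2=(1+o(1))/(nV_p)$. The two identities and Fatou's lemma now give

$$
\mathbb E\big|\sqrt n(\xi_p-1)+Z^{(n)}_p/V_p\big|\to0, \tag{13}
$$

$$
\limsup_n\ \bar t_p(1-\mathbb E\xi_p)\le1-\Delta_p-M_{pp}/V_p. \tag{14}
$$

**Step 3: comparing two classes.** Fix $p$. Let $\mathcal U^p_i$ be the set of all requests with $s_p\le i$, and put

$$
\Theta_i=h(\mathcal U^p_i)-\mathbb E[\xi_p;t_p<i].
$$

By (11), $\Theta_i\ge0$, and for $q\ne p$,

$$
\Theta_i\ge\mathbb E[\xi_q-\xi_p;t_p\le i]+\mathbb E[\xi_p;t_p=i]. \tag{15}
$$

Also,

$$
R_p(\mathcal U^p_i)=\mathbb E[(t_p+1)\xi_p;t_p<i]=\sum_{j=0}^{i-1}\mathbb E[\xi_p;j\le t_p<i].
$$

So (8) becomes $i\Theta_i\ge\sum_{j<i}\Theta_j+\sigma^{(p)}(\mathcal U_i^p)$.

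Fix $A>0$. Put $\tau_p=\lceil\bar t_p+A\sqrt n\rceil$ and $\varsigma_p=\sigma^{(p)}(\mathcal U^p_{\tau_p})\in[0,1]$. For $i\ge\tau_p$, let $W_i=(\sum_{j<i}\Theta_j+\varsigma_p)/i$. Since $\sigma^{(p)}$ is nondecreasing, $\Theta_i\ge W_i$, and hence $W_{i+1}\ge W_i$. As $\Theta_{K_p}\le1-\mathbb E\xi_p$, we obtain

$$
\tau_p(1-\mathbb E\xi_p)\ge\sum_{j<\tau_p}\Theta_j+\varsigma_p. \tag{16}
$$

Sum (15) over $\bar t_p-A\sqrt n\le i<\tau_p$. The number of these indices with $i\ge t_p$ is $\sqrt n\,(A-[Z_p^{(n)}]_A)+O(1)$, where $[\cdot]_A$ denotes clipping to $[-A,A]$. By (13), uniform integrability and $\mathbb EZ=0$,

$$
\liminf_n\sum_{j<\tau_p}\Theta_j\ge\mathbb E\Big[\Big(\frac{Z_q}{V_q}-\frac{Z_p}{V_p}\Big)[Z_p]_A\Big]+\Pr(|Z_p|<A).
$$

As $A\to\infty$, the right side tends to $M_{pq}/V_q-M_{pp}/V_p+1$. For $q=p$, we use only $\Theta_j\ge0$.

**Step 4: the cost of sending.** By monotonicity and (11),

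$$
\sum_p\varsigma_p\ge h\Big(\bigcap_p\mathcal U^p_{\tau_p}\Big)\ge\mathbb E[\xi_1;\ t_p<\tau_p\text{ for all }p].
$$

By (13), the lower limit of the right side is at least $\Pr(\max_pZ_p<A)$.

Take subsequential limits, first in $n$ and then as $A\to\infty$. The limiting values satisfy $\varsigma_p\ge0$ and $\sum_p\varsigma_p\ge1$. Since $\tau_p/\bar t_p\to1$, inequalities (14) and (16) give

$$
\Delta_p+\varsigma_p+M_{pq}/V_q\le\mathbb 1\{p=q\}\quad\text{for all }p,q.
$$

Thus $(\Delta+\varsigma,M)$ satisfies (5), and

$$
\sum_pb_p\Delta_p\le\kappa-\sum_pb_p\varsigma_p\le\kappa-\min_pb_p.
$$

Together with (12), this proves the theorem. ∎

## References

[1] S. Li, M. A. Maddah-Ali, Q. Yu and A. S. Avestimehr, "A fundamental tradeoff between computation and communication in distributed computing," *IEEE Trans. Inf. Theory*, vol. 64, no. 1, 2018.

[2] N. Woolsey, R.-R. Chen and M. Ji, "Coded distributed computing with heterogeneous function assignments," arXiv:1902.10738.

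[3] N. Woolsey, R.-R. Chen and M. Ji, "A new combinatorial coded design for heterogeneous distributed computing," arXiv:2007.11116.

[4] M. Kiamari, C. Wang and A. S. Avestimehr, "On heterogeneous coded distributed computing," arXiv:1709.00196.

[5] F. Xu and M. Tao, "Heterogeneous coded distributed computing: Joint design of file allocation and function assignment," arXiv:1908.06715.

[6] F. Xu, S. Shao and M. Tao, "New results on the computation-communication tradeoff for heterogeneous coded distributed computing," *IEEE Trans. Commun.*, 2021.

[7] Y. Wang and Y. Wu, "Coded distributed computing with pre-set assignments of data and output functions," arXiv:2201.06300.

[8] A. M. Ibrahim, A. A. Zewail and A. Yener, "Device-to-device coded caching with distinct cache sizes," arXiv:1903.08142.

[9] I. Csiszár and P. Narayan, "Secrecy capacities for multiple terminals," *IEEE Trans. Inf. Theory*, vol. 50, no. 12, 2004.

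[10] M. Li, L. Ong and S. J. Johnson, "Cooperative multi-sender index coding," arXiv:1701.03877.

[11] A. Blasiak, R. Kleinberg and E. Lubetzky, "Index coding via linear programming," arXiv:1004.1379.

[12] A. Garg, L. Gurvits, R. Oliveira and A. Wigderson, "Operator scaling: Theory and applications," *Found. Comput. Math.*, 2020, arXiv:1511.03730.

[13] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, vol. 30, 1975.

[14] K. Wan, D. Tuninetti and P. Piantanida, "On the optimality of uncoded cache placement," in *Proc. IEEE Information Theory Workshop*, 2016.
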